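# The Optimal False Negative Rate of Sliding-Window Classifier Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to monitor a stream for covariate shift is to train a source-target classifier online and raise an alarm when its accuracy over the last $w$ steps is far from $1/2$. Jang et al. (2022) proposed this test for the null hypothesis that the target distributions in the window average to the source distribution. We ask which online classifier makes the test most powerful while keeping its false positive guarantee on every window. For shifts of size $\epsilon$, we prove that the optimal false negative rate has order $1/(\epsilon\sqrt w)$. In particular, no learning algorithm makes it decay exponentially, even on a covariate space with three points. The optimal classifier sometimes predicts incorrectly on purpose, in order to steer its cumulative score to a random hash of the data. The rate is dimension-free. It holds for total variation on finite spaces, for Euclidean feature embeddings, and, for large $w$, for every nondegenerate countable VC class.

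## 1. Introduction

A deployed model may meet inputs whose distribution moves away from the training distribution, returns, and moves again. Jang et al. (2022) designed a detector for this setting. At each step, a classifier guesses the origin of one source example and one target example, and is then trained on both. An alarm is raised when the Clopper-Pearson interval for the last $2w$ guesses excludes $1/2$. Each example is scored once, and that score is shared by all $w$ windows containing it.

Their null hypothesis is that the *average* target distribution over the window equals the source. They state a false positive bound for every classifier (their Theorem 4.3), and a false negative bound that is exponentially small in $w$ for classifiers with nontrivial accuracy (their Theorem 4.5).

The first statement needs a restriction on the classifier. Let the source be a fair coin. Let the target be constantly $1$ in the first half of a window and constantly $0$ in the second, so that the null holds. Suppose the classifier labels a point "target" when it equals the previous target example. Outside two steps, it is right on every target example and independently right on each source example with probability $1/2$. Its accuracy tends to $3/4$, so the false positive rate tends to one. The underlying issue is that their Lemma 4.2 concerns one classifier, whereas a window is scored by $w$ different ones.

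Freezing the classifier restores the guarantee but gives up learning. This leads to our question: *among all online classifiers for which the test is valid, how small can the false negative rate be?*

**Contributions.** We determine this rate up to constants at any fixed significance level $\alpha\le1/10$. We construct a valid online classifier (Section 3) that misses a shift of size $\epsilon$ with probability $O(1/(\epsilon\sqrt w))$, and we prove a matching lower bound for all valid classifiers (Section 4). The table gives the results for a uniform source on $k\ge3$ points, small $\epsilon$ in total variation, and $w\gtrsim k\log^2k/\epsilon^2$.

| Valid detector | Worst-case false negative rate |
|---|---|
| Sliding accuracy of a frozen classifier, possibly random ($k$ divisible by 4) | $\Omega(\sqrt k/(\epsilon\sqrt w))$ |
| Sliding accuracy of the best online classifier | $\Theta(1/(\epsilon\sqrt w))$ |
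| Distance between the window's two histograms | at most $e^{-\epsilon^2w/8}$ |

Thus learning removes the dependence on the dimension, but an exponential gap to unrestricted tests remains.

**Averaged null vs. pointwise null.** Under the narrower null that *every* target distribution in the window equals the source, the scores are martingale differences. Azuma's inequality then gives a valid cutoff of order $\sqrt w$ for any classifier. The false positive experiments of Jang et al. concern this narrower null, and our results do not contradict them.

## 2. Related Work

**Classifier tests.** Lopez-Paz & Oquab (2017) and Kim et al. (2021) study held-out accuracy as a two-sample statistic. Gerber et al. (2023) show that, for several classes of i.i.d. problems, it is nearly minimax optimal, including the dependence on the error probability. Bun et al. (2026) study i.i.d. testing when distance is measured by a class of distinguishers, as it is here. We show that optimality in the error probability fails once scores are shared between windows of a drifting stream.

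**Predicting before training.** This principle goes back to Dawid (1984). It underlies two-sample tests by betting (Shekhar & Ramdas, 2024; Ramdas, 2026). Those tests rely on a martingale property that the averaged null does not provide.

**Testing an average distribution.** Hoeffding (1956) showed that binomial acceptance intervals remain valid for heterogeneous Bernoulli trials. The closest work on our null is by Garg et al. (2023). They test the average of non-identical distributions from a single batch, and show that with one draw per distribution the batch must be linear in the support size. They do not restrict the statistic or consider overlapping windows. We know of no earlier lower bound, and no earlier valid adaptive classifier, for the sliding accuracy test under this null.

**Evading drift detectors.** Hinder et al. (2024) characterize drifts that window-based detectors miss because the compared window averages coincide. The drifts in our lower bound are missed although the averages are far apart.

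**Tools.** We use online gradient descent (Zinkevich, 2003), parity-based locality-sensitive hashing (Indyk & Motwani, 1998; Kushilevitz et al., 2000), and the bracketing theorem of Adams & Nobel (2012). The new ingredient in the upper bound is the use of a learner to steer the test statistic to a hash value.

## 3. Shift Detection by Steering the Score

### 3.1. Problem Formulation

Let $\mathcal S$ be the source distribution on $\mathcal X$, and let $\mathcal T_1,\mathcal T_2,\dots$ be an arbitrary fixed sequence of target distributions. The samples $x_t\sim\mathcal S$ and $x'_t\sim\mathcal T_t$ are all independent. Write $\bar{\mathcal T}_{w,t}=\frac1w\sum_{s=t-w+1}^t\mathcal T_s$.

An *online classifier* chooses $\hat g_t:\mathcal X\to\{0,1\}$ from a random seed and the samples before step $t$. Its score and cumulative score are
$$a_t=\hat g_t(x'_t)-\hat g_t(x_t),\qquad A_t=\sum_{s\le t}a_s .$$
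The window ending at $t$ contains $w+A_t-A_{t-w}$ correct guesses. The Clopper-Pearson test at level $\alpha$ therefore raises an alarm exactly when
$$|A_t-A_{t-w}|>h,\tag{1}$$
where $h$ is the largest integer with $\mathbb P[\mathrm{Binomial}(2w,\frac12)\ge w+h]\ge\alpha/2$.

Throughout, $\alpha\le1/10$ and $w$ exceeds a suitable absolute constant. The central limit theorem and Hoeffding's inequality then give
$$\sqrt w\le h\le\sqrt{w\log(2/\alpha)}.\tag{2}$$
The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

We call an online classifier *valid* if, for every target sequence and every $t\ge w$ with $\bar{\mathcal T}_{w,t}=\mathcal S$, the probability of an alarm at $t$ is at most $\alpha$.

Shifts are measured by a class $\mathcal G$ of $[0,1]$-valued functions. For a signed measure $\mu$, put $\mu(g)=\int g\,d\mu$ and $\|\mu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\mu(g)|$. The *false negative rate* is the supremum of $\mathbb P[\text{no alarm at }t]$ over target sequences and times with $\|\bar{\mathcal T}_{w,t}-\mathcal S\|_{\mathcal G}\ge\epsilon$. We study
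$$\delta^*=\inf\{\text{false negative rate of }\hat g:\ \hat g\text{ is valid}\}.$$
In this infimum, the classifier may depend on $\mathcal S,\mathcal G,w,\epsilon,\alpha$, and $\hat g_t$ need not belong to $\mathcal G$.

Our algorithm is stated for linear classes. Let $p\in\{1,2\}$, write $\|\cdot\|=\|\cdot\|_p$, and let $\phi:\mathcal X\to\mathbb R^k$ satisfy $\|\phi(x)\|\le1/2$. With $\Theta$ the unit ball of the dual norm, define
$$\mathcal G_\phi=\{x\mapsto\tfrac12+\langle\theta,\phi(x)\rangle:\theta\in\Theta\},\qquad d=\begin{cases}k&p=1,\\1&p=2.\end{cases}$$
Then $\|\mathcal T-\mathcal S\|_{\mathcal G_\phi}=\|\mathbb E_{\mathcal T}\phi-\mathbb E_{\mathcal S}\phi\|$. For $p=2$ this is the maximum mean discrepancy of the features. For $p=1$ and $\phi(x)=e_x/2$ it is total variation on $k$ points.

### 3.2. Algorithm Overview

Let $z_t=\phi(x'_t)-\phi(x_t)$ and $Z_t=\sum_{s\le t}z_s$. The points $Z_{t-w}$ and $Z_t$ are close under the null and far apart under the alternative. We would therefore like $A_t$ to equal a hash of $Z_t$ that usually agrees on close points and takes well-separated values on distant ones.

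A classifier cannot set its own score. However, whenever $Z_t$ travels a long distance, online gradient ascent earns a score comparable to that distance. The classifier can collect this score by following the learner, collect its negative by flipping the learner's predictions, or score zero by predicting a constant. This is enough control to reach the hash value and stay there.

One binary hash separates distant points only with constant probability. We therefore split the score into several *accounts*, each steered to its own hash bit times a random height. A single account whose bit changes is enough to spread the window score over a long range.

### 3.3. Algorithm Details

**Parameters.** Put $K=\epsilon\sqrt w$ and $R=\epsilon w$, and set
$$J=\lceil3\log K\rceil,\quad n=w\lceil4/\alpha\rceil,\quad \lambda=4/R,\quad L=\alpha R/100,\quad\rho=2\sqrt{dn}+8J^{5/2}\sqrt n,$$
$$r_j=\frac1{j(j+1)},\qquad L_j=\lceil r_j^2L\rceil,\qquad\eta_j=r_jL+4\rho .$$
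We assume $K\ge C_\alpha\sqrt d\log(2d)$. Since $J\rho/\sqrt w=O_\alpha(\sqrt d\log K+\log^{7/2}K)$, a large enough $C_\alpha$ ensures
$$e^{-J}\le\alpha/4,\qquad J\rho\le\alpha R/400.\tag{3}$$

**Hash functions.** We have $\|u\|=\int|\langle a,u\rangle|\,\nu(da)$, where $\nu=\sum_i\delta_{e_i}$ for $p=1$, and $\nu$ is $\sqrt{\pi/2}$ times the standard Gaussian measure for $p=2$. Draw a Poisson process on $\mathbb R^k\times\mathbb R$ with intensity $\lambda\,\nu(da)\,db$. A point $(a,b)$ *separates* $u$ and $v$ if exactly one of $\langle a,u\rangle$ and $\langle a,v\rangle$ exceeds $b$. The number of such points is Poisson with mean $\lambda\|u-v\|$.

Let $H(u)$ be the parity of the number of points separating $0$ and $u$. Then $H(0)=0$, and $H(u)\ne H(v)$ exactly when an odd number of points separate $u$ and $v$. Hence
$$\mathbb P[H(u)\ne H(v)]=\tfrac12\big(1-e^{-2\lambda\|u-v\|}\big)\le\lambda\|u-v\|.\tag{4}$$

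**Epochs.** Draw $\omega$ uniformly from $\{1,\dots,n\}$, and end an epoch at each of the times $\omega,\omega+n,\omega+2n,\dots$. Each epoch runs Algorithm 1 with fresh randomness. Within an epoch, we count time from $0$ and reset $Z_0=0$.

> **Algorithm 1** Steering classifier (one epoch)
>
> Set $\theta_1=0$ and $\beta=2\sqrt{d/n}$. For each $j\le J$, independently draw a hash $H_j$ and a height $U_j$ uniform on $\{1,\dots,L_j\}$. Set the account $A^j=0$ and the anchor $\tilde Z_j=0$.
>
> **for** each step $t$ of the epoch **do**
>
> 1. *Base prediction.* Draw $V_t$ uniform on $[0,1]$, and let $g_t(x)=\mathbb 1(V_t\le\frac12+\langle\theta_t,\phi(x)\rangle)$.
> 2. *Steering.* Draw an index $I_t$, equal to $j\ge1$ with probability $r_j$. If $I_t=j\le J$ and $A^j<U_jH_j(\tilde Z_j)$, use $\hat g_t=g_t$. If $I_t=j\le J$ and $A^j>U_jH_j(\tilde Z_j)$, use $\hat g_t=1-g_t$. Otherwise use $\hat g_t\equiv0$.
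> 3. *Update.* Observe $x_t,x'_t$. If $I_t\le J$, add $a_t$ to account $I_t$. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t+\beta z_t$ onto $\Theta$. For every $j\le J$ with $\|Z_t-\tilde Z_j\|\ge\eta_j$, set $\tilde Z_j=Z_t$.
>
> **end for**

The algorithm does not need to know $\mathcal S$, and the alarm rule (1) is unchanged.

## 4. Theoretical Guarantees

We first analyze one epoch with its samples held fixed. Let $A^j_t$ be account $j$ after step $t$. Let
$$B^j_t=\sum_{s\le t}\mathbb 1(I_s=j)\big(g_s(x'_s)-g_s(x_s)\big)$$
be what this account would earn by always following the base prediction. Our first lemma shows that movement of $Z_t$ can be converted into score (proof in Appendix A.1).

**Lemma 4.1.** *For any fixed samples, there is an event $\mathcal E$, determined by $(V_s,I_s)_s$ and of probability at least $1-e^{-J}$, on which*
$$B^j_v-B^j_u\ge r_j\big(\|Z_v-Z_u\|-\rho\big)\quad\text{for all }j\le J\text{ and all times }u\le v\text{ of the epoch.}$$

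As a result, each account is usually exactly at its intended value (proof in Appendix A.2).

**Lemma 4.2.** *For any fixed samples, time $t$ and $j\le J$, there is an event $F_{j,t}$, determined by $H_j$ and of probability at least $1-3\lambda\eta_j$, such that $A^j_t=U_jH_j(Z_t)$ on $\mathcal E\cap F_{j,t}$, whatever the value of $U_j$.*

The two error bounds follow (proofs in Appendices A.3 and A.4). Both assume $w\ge C_\alpha\,d\log^2(2d)/\epsilon^2$.

**Theorem 4.3** (Validity). *The steering classifier is valid for every source $\mathcal S$.*

**Theorem 4.4** (Upper bound). *For $\mathcal G=\mathcal G_\phi$ and every source, the false negative rate of the steering classifier is at most*
$$\frac{C\sqrt{\log(2/\alpha)}}{\alpha}\cdot\frac1{\epsilon\sqrt w}.$$

We turn to the lower bound. Let $\Gamma_t=\sum_{s\le t}(\mathcal T_s-\mathcal S)$ be the cumulative drift. A classifier never knows whether the drift is about to stop. Guarantees on windows of length $w$ therefore constrain its score on all shorter intervals (proof in Appendix A.5).

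**Lemma 4.5.** *There is an absolute constant $C_0$ such that every valid classifier with false negative rate $\delta$ satisfies the following, for every target sequence and all $0\le s<u\le s+w$.*

*(a) If $\Gamma_u=\Gamma_s$, then $\mathbb P[|A_u-A_s|>10h]\le\alpha+1/81$.*

*(b) If $\|\Gamma_u-\Gamma_s\|_{\mathcal G}\ge\epsilon w$, then $\mathbb P[|A_u-A_s|\le h/2]\le C_0\delta$.*

Part (a) explains why losing is unavoidable: a large score won during a shift must usually be given back if the opposite shift follows. Together, the two parts say that the score behaves like a continuous injective function of $\Gamma_t$. There is no such function from the plane to the line, so we expect an obstruction once the target can drift in two directions.

Say that $(\mathcal S,\mathcal G)$ *has two directions*, with constants $\kappa,\sigma_0>0$, if there are signed measures $\mu_1,\mu_2$ of total mass zero such that
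$$\sup_B|\mu_i(B)|\le1,\qquad\mathcal S\pm\sigma_0\mu_i\ge0,\qquad\|a\mu_1+b\mu_2\|_{\mathcal G}\ge\kappa\max(|a|,|b|)\quad\text{for all }a,b\in\mathbb R.$$
This condition is mild, as two examples show.

- If $g_1,g_2\in\mathcal G$ have a nonsingular covariance matrix under $\mathcal S$, take $d\mu_i=(g_i-\mathcal S(g_i))\,d\mathcal S$. The condition holds with $\sigma_0=1$ and some $\kappa>0$.
- Suppose $g_1,g_2\in\mathcal G$ are binary and $(g_1,g_2)$ takes three values with probability at least $\sigma_0$ each. Label the corresponding sets $B_0,B_1,B_2$ so that $B_i$ differs from $B_0$ only in the value of $g_i$. Then $\mu_i=\mathcal S(\cdot\mid B_i)-\mathcal S(\cdot\mid B_0)$ gives $\kappa=1$.

**Theorem 4.6** (Lower bound). *If $(\mathcal S,\mathcal G)$ has two directions and $\epsilon\le c\kappa\sigma_0$, then*
$$\delta^*\ge c\min\Big\{1,\frac{\kappa h}{\epsilon w}\Big\}.$$
*The same bound holds if $\hat g_t$ may take values in $[0,1]$, and if $h$ in (1) is replaced by any cutoff $h\ge\sqrt w$.*

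The proof is in Appendix A.6. The last sentence of the theorem shows that neither soft predictions nor a more conservative cutoff restores exponential decay. Combining the bounds gives our main result (proof in Appendix A.7).

**Corollary 4.7** (Optimal rate). *For fixed $\alpha$, we have $\delta^*=\Theta\big(1/(\epsilon\sqrt w)\big)$ in each of the following cases.*

*(a) $\mathcal S$ is uniform on $k\ge3$ points, shifts are measured in total variation, $\epsilon\le c$, and $w\ge C_\alpha k\log^2k/\epsilon^2$.*

*(b) $\mathcal G=\mathcal G_\phi$ with $p=2$, the covariance of $\phi$ under $\mathcal S$ has rank at least two, $\epsilon\le c\kappa$, and $w\ge C_\alpha/\epsilon^2$. Here $\kappa$ is given by the first example above.*

*(c) $\mathcal G$ is a countable binary class of finite VC dimension containing a pair as in the second example, $\epsilon\le c\sigma_0$, and $w$ is large enough in terms of $\mathcal S,\mathcal G,\epsilon,\alpha$.*

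*The implied constants depend only on $\alpha$, except that the lower constant in (b) also depends on $\kappa$.*

In particular, the constants in (c) do not depend on the VC dimension. Our last result shows that a dimension-free rate requires learning. Call a classifier *frozen* if $\hat g_t=g$ for all $t$, where $g$ may be random but is independent of the stream (proof in Appendix A.8).

**Proposition 4.8.** *Every frozen classifier is valid. If $\mathcal S$ is uniform on $k$ points, $4$ divides $k$, and $\epsilon\le1/4$, then its false negative rate in total variation is at least $c\min\{1,\sqrt k/(\epsilon\sqrt w)\}$.*

## 5. Conclusion

Under the averaged null, the sliding accuracy test is valid for some online classifiers and invalid for others. The best valid classifier has a false negative rate of order $1/(\epsilon\sqrt w)$. Reaching a small miss probability $\delta$ therefore takes a window of order $1/(\epsilon\delta)^2$, whereas unrestricted tests pay only logarithmically in $1/\delta$. Applications that need very reliable detection under this null should retain more than one scalar score per step.

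## A. Proofs

### A.1. Proof of Lemma 4.1

We have $\|z_s\|_2\le\|z_s\|\le1$, and $\|\theta\|_2^2\le d$ on $\Theta$. Projection onto $\Theta$ is nonexpansive, so for every $\theta\in\Theta$,
$$\|\theta_{s+1}-\theta\|_2^2\le\|\theta_s-\theta\|_2^2-2\beta\langle\theta-\theta_s,z_s\rangle+\beta^2 .$$
Sum over $u<s\le v$, and choose $\theta$ with $\langle\theta,Z_v-Z_u\rangle=\|Z_v-Z_u\|$. This gives
$$\sum_{u<s\le v}\langle\theta_s,z_s\rangle\ge\|Z_v-Z_u\|-\frac{2d}\beta-\frac{\beta n}2=\|Z_v-Z_u\|-2\sqrt{dn}.\tag{5}$$

Given the samples, the $\theta_s$ are deterministic. The increments of $B^j$ are then independent, lie in $[-1,1]$, and have means $r_j\langle\theta_s,z_s\rangle$. The maximal form of Hoeffding's inequality gives
$$\mathbb P\Big[\max_t\Big|B^j_t-r_j\sum_{s\le t}\langle\theta_s,z_s\rangle\Big|>2\sqrt{nJ}\Big]\le2e^{-2J}.$$
Let $\mathcal E$ be the event that this deviation occurs for no $j\le J$. It fails with probability at most $2Je^{-2J}\le e^{-J}$. On $\mathcal E$, the claim follows from (5) and $4\sqrt{nJ}/r_j\le8J^{5/2}\sqrt n$. □

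### A.2. Proof of Lemma 4.2

Work on $\mathcal E$. Let $\ell_s\in\{0,U_j\}$ be the value of $U_jH_j(\tilde Z_j)$ after step $s$. By construction,
$$A^j_{s+1}-A^j_s=\operatorname{sgn}(\ell_s-A^j_s)\,(B^j_{s+1}-B^j_s),\tag{6}$$
where $\operatorname{sgn}0=0$. The account is integer-valued and moves by at most one per step.

We first bound its range. Suppose $A^j_s<0$, and let $s'\le s$ be the start of the current run of negative values. Then $A^j_{s'}=-1$, and the sign in (6) is positive throughout the run. Lemma 4.1 gives $A^j_s=-1+B^j_s-B^j_{s'}\ge-1-r_j\rho$. The same argument for runs above $U_j$ gives $A^j_s\le U_j+1+r_j\rho$. Hence, at all times,
$$|\ell_s-A^j_s|\le L_j+1+r_j\rho.\tag{7}$$

Let $u<v$ be the last two times up to $t$ at which anchor $j$ was set, counting time $0$. If it was set only at time $0$, take $u=v=0$. These times depend only on the samples. Define
$$F_{j,t}=\{H_j(Z_u)=H_j(Z_v)=H_j(Z_t)\}.$$
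Since $\|Z_t-Z_v\|\le\eta_j$ and $\|Z_v-Z_u\|\le\eta_j+1\le2\eta_j$, inequality (4) shows that $F_{j,t}$ fails with probability at most $3\lambda\eta_j$.

On $F_{j,t}$, we have $\ell_s=\ell:=U_jH_j(Z_t)$ for all $s\in[u,t]$. By (6), an account that equals $\ell$ at some time in $[u,t]$ stays there until $t$. If $v=0$, then $A^j_0=0=\ell$ and we are done.

Otherwise $\|Z_v-Z_u\|\ge\eta_j$. Suppose the account never equals $\ell$ during $[u,v]$. Then the sign in (6) is constant on this interval. By (7) and Lemma 4.1,
$$0<|\ell-A^j_v|=|\ell-A^j_u|-(B^j_v-B^j_u)\le L_j+1+2r_j\rho-r_j\eta_j\le2-2r_j\rho .$$
This contradicts $r_j\rho\ge4\sqrt{nJ}\ge1$. □

### A.3. Proof of Theorem 4.3

Fix a window whose average target is $\mathcal S$, and let $W$ be the sum of its vectors $z_s$. These are independent and $\mathbb EW=0$, so $\mathbb E\|W\|_2^2=\sum_s\mathbb E\|z_s-\mathbb Ez_s\|_2^2\le w$. Therefore
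$$\mathbb E\|W\|\le\sqrt{dw}\le\rho.\tag{8}$$

The window meets two epochs with probability at most $w/n\le\alpha/4$, and this event is independent of the samples. Otherwise the window is an interval $(u,v]$ of one epoch, with $Z_v-Z_u=W$.

Suppose that $\mathcal E$ holds, and that for every $j\le J$ the events $F_{j,u}$, $F_{j,v}$ and $\{H_j(Z_u)=H_j(Z_v)\}$ hold. By Lemma 4.2, every account has the same value at both ends of the window. The window score is then zero, so there is no alarm.

We apply Lemmas 4.1 and 4.2 and inequality (4) given the samples, and then use (8). The alarm probability is at most
$$\frac\alpha4+e^{-J}+\sum_{j\le J}(6\lambda\eta_j+\lambda\rho)\le\frac\alpha2+6\lambda L+25\lambda J\rho\le(0.5+0.24+0.25)\,\alpha<\alpha,$$
where we used $\sum_jr_j=1$ and (3). □

### A.4. Proof of Theorem 4.4

Fix a window with shift at least $\epsilon$, and define $W$ as above. Some $\theta\in\Theta$ satisfies $\mathbb E\langle\theta,W\rangle\ge R$. Each $\langle\theta,z_s\rangle$ lies in $[-1,1]$, so Hoeffding's inequality gives
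$$\mathbb P[\|W\|\le R/2]\le e^{-K^2/8}.\tag{9}$$

Condition on $\omega$ and on samples with $\|W\|>R/2$. The window meets at most two epochs. By the triangle inequality, its part $(u,v]$ in one of them satisfies $\|Z_v-Z_u\|\ge R/4$. All notation below refers to that epoch.

Call $j\le J$ *useful* if $F_{j,u}$ and $F_{j,v}$ hold and $H_j(Z_u)\ne H_j(Z_v)$. This depends only on $H_j$, so these events are independent across $j$. By (3), we have $6\lambda\eta_j\le\alpha/2\le0.05$. By (4), each $j$ is therefore useful with probability at least
$$\tfrac12(1-e^{-2})-0.05>\tfrac13 .$$
Let $j^*$ be the first useful index. It fails to exist with probability at most $(2/3)^J$, and $\mathbb P[j^*=j]\le(2/3)^{j-1}$.

Fix $j$, and condition on all the randomness of the algorithm except the height $U_j$ of this epoch. This determines whether $\mathcal E\cap\{j^*=j\}$ holds. It also determines all other accounts and all other epochs, since none of them uses $U_j$.

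On $\mathcal E\cap\{j^*=j\}$, Lemma 4.2 gives $A^j_v-A^j_u=\pm U_j$, with a sign that is already determined. The window score is thus a constant plus or minus a uniform element of $\{1,\dots,L_j\}$. It lies in $[-h,h]$ with probability at most $(2h+1)/L_j$. Altogether,
$$\mathbb P[\text{no alarm}]\le e^{-K^2/8}+e^{-J}+\Big(\frac23\Big)^J+\frac{2h+1}L\sum_{j\ge1}\Big(\frac23\Big)^{j-1}j^2(j+1)^2 .$$
The first three terms are $O(1/K)$ because $J\ge3\log K$. The series converges, so the last term is $O(h/(\alpha\epsilon w))$. Now apply (2). □

### A.5. Proof of Lemma 4.5

This proof and the next use only $\hat g_t\in[0,1]$ and $h\ge\sqrt w$. Let $\mathcal F_t$ be generated by the seed and the samples up to step $t$. Then $\mathbb E[a_t\mid\mathcal F_{t-1}]=(\mathcal T_t-\mathcal S)(\hat g_t)$.

Replace $\mathcal T_t$ by $\mathcal S$ for all $t>u$. This does not change the law of $A_u-A_s$. For the new sequence,
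$$w(\bar{\mathcal T}_{w,s+w}-\mathcal S)=\Gamma_u-\Gamma_s,\qquad A_{s+w}-A_s=(A_u-A_s)+M_N .$$
Here $N=s+w-u<w$, and $M_i=A_{u+i}-A_u$ is a martingale with increments in $[-1,1]$.

(a) The window ending at $s+w$ satisfies the null, so $\mathbb P[|A_{s+w}-A_s|>h]\le\alpha$. Chebyshev's inequality gives $\mathbb P[|M_N|>9h]\le w/(81h^2)\le1/81$. A union bound proves the claim.

(b) The window has shift at least $\epsilon$, and there is no alarm if both $|A_u-A_s|\le h/2$ and $|M_N|\le h/2$. It therefore suffices to prove $\mathbb P[|M_N|\le h/2\mid\mathcal F_u]\ge1/C_0$.

Put $y=h/2\ge10$ and $\psi(x)=\max(0,1-x^2/y^2)^2$. The function $\psi$ has a Lipschitz derivative, satisfies $\psi''\ge-4/y^2$ almost everywhere, and is convex on each of the half-lines $\pm x\ge y/\sqrt3$. Let $a\in[-1,1]$ be a random variable with mean zero.

- If $|x|\ge0.7y$, then $\psi$ is convex on $[x-1,x+1]$, so $\mathbb E\psi(x+a)\ge\psi(x)$.
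- If $|x|<0.7y$, then $\psi(x)\ge1/4$, so $\mathbb E\psi(x+a)\ge\psi(x)-2/y^2\ge(1-8/y^2)\psi(x)$.

Iterating from $\psi(0)=1$ and using $y^2\ge w/4$, we obtain
$$\mathbb P[|M_N|\le y\mid\mathcal F_u]\ge\mathbb E[\psi(M_N)\mid\mathcal F_u]\ge(1-32/w)^w\ge e^{-64}.\qquad\square$$

### A.6. Proof of Theorem 4.6

Consider a valid classifier with false negative rate $\delta$. Put
$$Q=10^4,\qquad q=\lfloor w/6\rfloor\ge\max(w/7,Q),\qquad\sigma=7Q\epsilon/\kappa .$$
The hypothesis on $\epsilon$ gives $\sigma\le\sigma_0$. We may assume $C_0\delta\le1/Q$, since otherwise the conclusion holds.

**The target sequence.** Draw $s_1,s_2,s_3$ independently and uniformly from $\{1,\dots,q\}$, and include them in $\mathcal F_0$. Let $(\xi_t,\zeta_t)$ visit the points
$$(0,0),\quad(q,0),\quad(s_1,0),\quad(s_1,q),\quad(s_3,q),\quad(s_3,0)$$
at times $0,q,\dots,5q$. It moves linearly between them and stays at the last point afterwards. Set
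$$\Gamma_t=\sigma(\xi_t\mu_1+\zeta_t\mu_2),\qquad\mathcal T_t=\mathcal S+\Gamma_t-\Gamma_{t-1}.$$
Each step changes one coordinate by at most one. Hence $\mathcal T_t$ is a probability measure and $|\mathbb E[a_t\mid\mathcal F_{t-1}]|\le\sigma$.

If the positions at times $s$ and $u$ differ by at least $q/Q$ in some coordinate, then
$$\|\Gamma_u-\Gamma_s\|_{\mathcal G}\ge\sigma\kappa q/Q\ge\epsilon w.\tag{10}$$
We always apply Lemma 4.5 conditionally on $(s_1,s_2,s_3)$, which fixes the target sequence.

**Step 1. Scores on the first leg are spread out.** Let $Y_i=A_{s_i}$. We have $\mathbb P[|s_1-s_2|<q/Q]\le3/Q$. Thus (10) and Lemma 4.5(b) give $\mathbb P[|Y_1-Y_2|\le h/2]\le4/Q$.

The first leg does not depend on the $s_i$, so $Y_1,Y_2,Y_3$ are i.i.d. given $(A_t)_{t\le q}$. We use a binning inequality of the kind studied by Alon & Yuster (1995). Let $p_i$ be the conditional probability that $Y_1\in[ih/2,(i+1)h/2)$. Then
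$$\mathbb P[|Y_1-Y_2|\le11h]\le\mathbb E\sum_{|i-j|\le22}p_ip_j\le45\,\mathbb E\sum_ip_i^2\le45\,\mathbb P[|Y_1-Y_2|\le h/2]\le0.018 .$$
By exchangeability, with probability at least $(1-3\cdot0.018)/3>0.315$, the three values are pairwise more than $11h$ apart and $Y_2$ is the middle one.

**Step 2. The score crosses $Y_2$ during the detour.** We have $\Gamma_{2q}=\Gamma_{s_1}$ and $\Gamma_{5q}=\Gamma_{s_3}$. By Lemma 4.5(a), both $|A_{2q}-Y_1|\le10h$ and $|A_{5q}-Y_3|\le10h$ hold except with probability $2(\alpha+1/81)<0.225$. When they hold together with the event of Step 1, the values $A_{2q}$ and $A_{5q}$ lie on opposite sides of $Y_2$.

Define
$$D=\{\min(|s_1-s_2|,|s_3-s_2|)\ge q/Q\},\qquad\tau=\inf\{t\ge2q:|A_t-Y_2|\le1\}.$$
The event $D$ fails with probability at most $6/Q$, and $\tau$ is a stopping time. Since the score moves by at most one per step,
$$\mathbb P[D,\ \tau\le5q]\ge0.315-0.225-0.001>1/12 .$$

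**Step 3. The crossing is slow.** Let $m=\lfloor\min\{h/(8\sigma),w/32\}\rfloor\le q$. Condition on $\mathcal F_\tau$, on the event $D\cap\{\tau\le5q\}$, and fix $0\le i\le m$.

The increment $A_{\tau+i}-A_\tau$ is the sum of a predictable part, of size at most $m\sigma\le h/8$, and a martingale part with variance at most $w/32$. By Chebyshev's inequality, the martingale part has size at most $h/4$ with probability at least $1/2$. In that case $|A_{\tau+i}-Y_2|\le1+3h/8\le h/2$. Counting these times gives
$$\sum_{u=2q}^{6q}\mathbb P\big[D,\ |A_u-A_{s_2}|\le h/2\big]\ge\frac{m+1}{24}.\tag{11}$$

On $D$, the position at every time $u\ge2q$ differs from $(s_2,0)$ by at least $q/Q$ in some coordinate. Also $s_2<u\le w$ for every term of (11). By (10) and Lemma 4.5(b), each term is at most $C_0\delta$. There are at most $w$ terms, so
$$\delta\ge\frac{m+1}{24C_0w}\ge\frac1{24C_0}\min\Big\{\frac{\kappa h}{56Q\epsilon w},\frac1{32}\Big\}.\qquad\square$$

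### A.7. Proof of Corollary 4.7

The lower bounds follow from Theorem 4.6, inequality (2), and the two examples preceding the theorem. In case (a), split the space into three sets of probability at least $1/5$. The upper bounds in (a) and (b) are Theorems 4.3 and 4.4, with $d=k$ and $d=1$ respectively.

For (c), we use Corollary 1 of Adams & Nobel (2012, arXiv version). It implies that, for a countable VC class and any probability measure $\mathcal S$, there are finitely many pairs of indicator functions $g^-\le g^+$ with $\mathcal S(g^+-g^-)\le\epsilon/2$ such that every $g\in\mathcal G$ lies pointwise between the members of some pair.

Let $\mu=\bar{\mathcal T}_{w,t}-\mathcal S$. For $g^-\le g\le g^+$, we have
$$\mu(g^-)-\epsilon/2\le\mu(g)\le\mu(g^+)+\epsilon/2 .$$
Thus $\|\mu\|_{\mathcal G}\ge\epsilon$ forces total variation at least $\epsilon/2$ on the finite partition generated by the functions $g^\pm$. Apply Theorems 4.3 and 4.4 with $p=1$, separation $\epsilon/2$, and $\phi$ equal to half the indicator vector of the cell. The number of cells affects only how large $w$ must be. □

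### A.8. Proof of Proposition 4.8

Hoeffding (1956, Theorem 5) proved the following. If $X$ is a sum of $N$ independent Bernoulli variables and $0\le b\le\mathbb EX\le b'\le N$ with $b,b'$ integers, then $\mathbb P[b\le X\le b']$ is at least the corresponding probability for $\mathrm{Binomial}(N,\mathbb EX/N)$. Given $g$, the number of correct guesses in a null window is such a sum, with $N=2w$ and mean $w$. Taking $b=w-h$ and $b'=w+h$ proves validity.

For the lower bound, write $k=4l$. Draw independent uniform signs $\chi_1,\dots,\chi_{2l}$ and a uniform angle $\vartheta$. Identifying measures with vectors, set
$$\mu_1=\frac1l\sum_{i=1}^{l}\chi_i(e_{2i-1}-e_{2i}),\qquad\mu_2=\frac1l\sum_{i=l+1}^{2l}\chi_i(e_{2i-1}-e_{2i}).$$
Use the constant target $\mathcal T=\mathcal S+\epsilon(\mu_1\cos\vartheta+\mu_2\sin\vartheta)$. It is a probability measure, and its total variation distance from $\mathcal S$ is $\epsilon(|\cos\vartheta|+|\sin\vartheta|)\ge\epsilon$.

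Given $g$, the signs and $\vartheta$, the window score has variance at most $w/2$ and mean $\epsilon wr\cos(\vartheta-\vartheta_0)$. Here $r^2=\mu_1(g)^2+\mu_2(g)^2$, and neither $r$ nor $\vartheta_0$ depends on $\vartheta$.

Since $\mathbb Er^2\le8/k$, we have $r\le4/\sqrt k$ with probability at least $1/2$. Also $\mathbb P[|\cos\vartheta|\le y]\ge\frac2\pi\min(1,y)$ for $y\ge0$. So the mean has size at most $h/10$ with probability at least $\frac1\pi\min\{1,h\sqrt k/(40\epsilon w)\}$. In that case Chebyshev's inequality bounds the alarm probability by $(w/2)/(0.9h)^2<2/3$. Averaging shows that some choice of the signs and of $\vartheta$ attains the claimed bound. □

## B. Additional Discussion

### B.1. Comparisons

**Unrestricted tests.** The test that raises an alarm when $\|W\|>R/2$ is valid once $\epsilon\sqrt w\ge2\sqrt d/\alpha$, by (8) and Markov's inequality. By (9), its false negative rate is at most $e^{-\epsilon^2w/8}$. This is the last row of the table in Section 1.

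**One direction.** On a two-point space, the frozen indicator of one point is valid. By Hoeffding's inequality, its false negative rate is at most $\exp(-(\epsilon w-h)^2/w)$ when $\epsilon w>h$. So the hypothesis of two directions in Theorem 4.6 cannot be dropped.

### B.2. Limitations

Our upper and lower bounds differ by a factor depending on $\alpha$, and we have not optimized the absolute constants. The theorems determine rates and give no useful numerical bounds at the window sizes used in the experiments of Jang et al. The steering classifier takes the smallest shift of interest, $\epsilon$, as an input. Finally, for a general VC class, the bracketing argument gives no explicit bound on the window size at which the optimal rate begins.
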